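# On the Price of K-Anonymity at All Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table may have to be released at several privacy levels at once. If recipients compare copies, an entry withheld at level *k* should stay withheld at every higher level. We ask how many more entries this forces us to suppress than optimal *k*-anonymizations chosen separately. For a table with *n* rows and *m* columns and all levels up to *K*, we prove that a factor $O(\min\{\sqrt K,\,n^{1/3},\,m\})$ always suffices. The first and third terms are tight, and the second is tight up to a factor $O((\log n)^{1/3})$. These lower bounds need only binary tables and two levels, and use no complexity assumption. We also give a polynomial time algorithm that is within $O(k)$ of optimal at every level *k* simultaneously. No guarantee that depends on *k* alone has a smaller order of growth, whatever the running time. If whole attributes are suppressed instead of entries, the factor is at most 4.

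## 1. INTRODUCTION

A data owner rarely trusts all recipients equally. A hospital might give a 2-anonymous table to its own researchers and a 50-anonymous table to the public. Meyerson and Williams [11] formalized the task of preparing one such release: replace as few entries as possible by $*$, so that each row agrees with at least $k-1$ others. Solving this problem separately for each recipient is unsafe. Here is a table of (ward, smoker) pairs with two optimal anonymizations.

| original | 2-anonymous | 3-anonymous |
|---|---|---|
| North, yes | \*, yes | North, \* |
| North, no | North, no | North, \* |
| North, no | North, no | North, \* |
| South, yes | \*, yes | South, \* |
| South, no | South, no | South, \* |
| South, no | South, no | South, \* |

Together the releases disclose every entry. The remedy is to obtain each release from the previous one by deleting further entries. We call such a sequence a *chain*. *How close to optimal can a chain be at all of its levels?*

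Much is known about a single level. Meyerson and Williams proved *NP*-hardness for both entry and attribute suppression, and gave an $O(k\log k)$-approximation for constant *k*. Aggarwal et al. [1] achieved $O(k)$ in polynomial time. Park and Shim [12] and Gionis and Tassa [5] achieved $O(\log k)$ for constant *k*, and Liang and Yuan [9] achieved *m*. Iwuchukwu and Naughton [7] proposed releasing several granularities of one table by means of a spatial index. We know of no earlier worst-case comparison of such releases with the separate optima.

Neighboring problems suggest that the loss should be small. Several mechanisms that add noise can be run at many privacy levels with no loss at all [2, 6, 8, 13]. Hierarchical clustering loses only a constant factor for the usual radius, diameter and median objectives [3, 4, 10]. We will see that attribute suppression behaves in the same way. Entry suppression does not: with levels up to *K* its price is $\Theta(\sqrt K)$, and with all levels of an *n*-row table its price is $\tilde\Theta(n^{1/3})$.

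Our upper bounds borrow three ideas: geometrically growing phases from hierarchical clustering [4, 10], the forest construction of [1], and the plan of building a cover and then reducing it to a partition from [11].

## 2. NOTATION

A table $V$ is a list of $n$ rows from $\Sigma^m$, with repetitions allowed. A *suppressor* $t$ replaces some entries by $*$, and $|t|$ is the number of stars. Its *groups* are the classes of rows that it makes identical. It is *k-anonymous* if every group has at least $k$ rows. The least $|t|$ over such $t$ is $OPT_k$, so $0=OPT_1\le\dots\le OPT_n$.

**DEFINITION 2.1.** *A* chain *is a sequence $t_1,\dots,t_K$ in which $t_k$ is $k$-anonymous and every entry starred by $t_k$ is starred by $t_{k+1}$. It has* ratio *$\alpha$ if $|t_k|\le\alpha\, OPT_k$ for all $k\le K$.*

Restricting attention to chains loses nothing. Given arbitrary releases $s_1,\dots,s_K$, let $t_k$ show every entry that appears in one of $s_k,\dots,s_K$. If each pooled view $t_k$ is $k$-anonymous, these views form a chain with $|t_k|\le|s_k|$.

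For a set $S$ of rows, $N(S)$ is the set of columns that are not constant on $S$, and $c(S)=|N(S)|$. Distances are Hamming distances, so two rows of $S$ are at distance at most $c(S)$. If $S$ meets each of $S_1,\dots,S_j$, then
$$c(S_1\cup\dots\cup S_j)\le c(S)+\textstyle\sum_i c(S_i).\tag{1}$$
For each $k$, fix the partition $\Pi_k$ into the groups of an optimal $k$-anonymous suppressor. Put $b_k(v)=c(P)$ for $v\in P\in\Pi_k$. Then
$$\sum_v b_k(v)=OPT_k,\qquad \sum_{P\in\Pi_k}c(P)\le OPT_k/k.\tag{2}$$

## 3. LOWER BOUNDS FOR CHAINS

A *code of length* $a$ will mean a set of binary words of length $a$ at pairwise distance at least $a/4$. By Hoeffding's inequality, greedy selection gives a code with at least $e^{a/8}$ words.

Our first result is that two consecutive levels can already conflict badly.

**THEOREM 3.1.** *For all large $k$ there is a binary table with $\lceil\sqrt k\rceil+1$ columns on which every chain loses a factor $\sqrt k/8$ at level $k$ or at level $k+1$.*

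**PROOF.** Let $a=\lceil\sqrt k\rceil$, and let $x_1,\dots,x_k$ be a code of length $a$. For each index $j$, take one row $u_j=(x_j,0)$ and $k$ copies of $w_j=(x_j,1)$. Grouping the $u_j$ together shows $OPT_k\le ka$. Grouping by index shows $OPT_{k+1}\le k(k+1)$.

Call $j$ *local* if the group of $u_j$ under $t_k$ contains only rows of index $j$. Such a group has at least $k$ stars in the last column. If at least half the indices are local, then $|t_k|\ge k^2/2$, a loss of at least $k/(2a)$.

If $j$ is not local, $u_j$ has at least $a/4$ stars under $t_k$, and hence under $t_{k+1}$. Under $t_{k+1}$, each copy of $w_j$ shares a group with $u_j$ or with a row of another index, so it too has at least $a/4$ stars. If at least half the indices are not local, then $|t_{k+1}|\ge k(k+1)a/8$. $\square$

This table has about $k^2$ rows, so it gives only $\Omega(n^{1/4})$. A random table does better.

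**THEOREM 3.2.** *For all large $n_0$ there is a binary table with at most $n_0$ rows on which every chain loses a factor $\Omega((n_0/\log n_0)^{1/3})$ at one of two fixed levels.*

**PROOF.** Let $k=\lceil\log_2n_0\rceil$, and let $q$ be the largest multiple of $k$ with $4kq^3\le n_0$. Put
$$a=kq,\qquad s=q^2,\qquad h=4q^3,\qquad K=2ks.$$
There are $a$ code columns, followed by $k$ layers of $s$ columns. Each layer is divided into $q/k$ bins of $a$ columns. Every index $p\in\{1,\dots,h\}$ receives its own codeword $x_p$ and an independent uniformly random column in each layer, its *marker* in that layer. For $i\le k$, row $(p,i)$ has $x_p$ in the code columns, a 1 at the $i$th marker of $p$, and 0 elsewhere. There are $n=kh\le n_0$ rows.

With positive probability both of the following hold.

1. Every bin contains the markers of at least $K$ indices. The expected number is $2K$, so this fails with probability at most $qe^{-K/4}$.
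2. The markers of any $s$ indices occupy more than $ks/8$ columns. By the AM–GM inequality, a fixed set of at most $ks/8$ columns contains all markers of a given index with probability at most $8^{-k}$. So this fails with probability at most $2^{ks}\binom hs8^{-ks}\le(4eq/4^k)^s$.

Fix such a table. Grouping by index gives $OPT_k\le nk$. Grouping by bin gives $OPT_K\le 2an$.

Call a row *local* if its group under $t_k$ consists of the $k$ rows with its index. A local row is starred at all $k$ markers of its index. Any other row has at least $a/4$ stars. So if at least $n/4$ rows are not local, the loss at level $k$ is at least $a/(16k)=q/16$.

Otherwise, at least $n/2$ rows lie in groups of $t_K$ that are at least half local. Such a group contains at least $ks$ local rows, which have at least $s$ distinct indices. Each of its rows therefore has more than $ks/8$ stars. The loss at level $K$ is at least $ks/(32a)=q/32$. $\square$

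### 3.1 Guarantees that depend only on the level

**THEOREM 3.3.** *Suppose that every table, over every alphabet, has a chain with $|t_k|\le f(k)\,OPT_k$ for all $k\le n$. Then $f(K)=\Omega(K)$.*

**PROOF.** Let $a=\lceil4f(2)\rceil$ and $K\ge3$. For $j\le K$, let $x_j$ be the symbol $j$ repeated $a$ times, and let $e_j\in\{0,1\}^K$ be the $j$th unit vector. Take one row $u_j=(x_j,0^K)$ and $K$ copies of $w_j=(x_j,e_j)$. Pairing each $u_j$ with a copy of $w_j$ gives $OPT_2\le2K$. Grouping the $u_j$ together gives $OPT_K\le aK$.

Since $|t_2|\le aK/2$, at most half the $u_j$ share a group with another index. Each remaining $u_j$ shares a group with a copy of $w_j$, so the column of $e_j$ contains a star. Under $t_K$ that column contains at least $K$ stars. Hence $|t_K|\ge K^2/2$ and $f(K)\ge K/(2a)$. $\square$

## 4. CONSTRUCTING CHAINS

We first reduce the construction of chains to a network problem. This gives ratio $O(k)$ at level $k$, and it is the basic tool for the stronger bounds.

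### 4.1 Short networks and chains

**DEFINITION 4.1.** *Consider a graph whose vertices carry words of length $m$ and include the rows of a table $W$, called* terminals. *Its* length *is the sum of the distances along its edges. A component is* light *if it contains between $1$ and $k-1$ terminals. A* $k$-network *is such a graph with no light component. For $k\le|W|$, $F_k(W)$ is the least length of a $k$-network.*

Clearly $F_k$ is nondecreasing in $k$.

**LEMMA 4.1.** *Let $K\le|W|$, let $x\in W$, and let $D_1\subseteq\dots\subseteq D_K$ be sets of columns. Put $\lambda_k=F_k(W)+|D_k|$. There is a chain on $W$ such that, for every $k\le K$:*

*(a) $|t_k|\le256k\lambda_k$.*

*(b) Row $x$ is starred on $D_k$, and all stars lie in $N(W)\cup D_K$.*

*(c) $W$ is partitioned into* blocks. *On each block $B$ the map $t_k$ is constant, with stars in a set $J(B)$ of columns. Each $B$ lies in a connected graph $T(B)$ on rows of $W$, and*
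$$Y:=\sum_B\big(|J(B)|+\operatorname{length}T(B)\big)\le128\lambda_k.$$

**PROOF.** Divide the levels into phases. A phase starting at level $p$ ends at the last level $q$ with $\lambda_q\le16\lambda_p$. It inherits *old* blocks, each with fewer than $2p$ rows. For the first phase these are single rows, with $Y=0$.

Take a shortest $q$-network and add all the old graphs $T(B)$. Choose a representative row in each old block. In each component, double a spanning tree and shortcut it to a path through the representatives. These paths have total length at most $2(F_q+Y)$. List the terminals of the component block by block in path order. Halve the list recursively, as evenly as possible.

For $p\le k\le q$, the blocks of level $k$ are the maximal intervals in this recursion with fewer than $2k$ rows. Each has at least $k$ rows. For such an interval $B'$, consider the old blocks that it meets and the path edges between them.

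- $T(B')$ is the union of their graphs $T(B)$ and these edges.
- $J(B')$ is the union of their sets $J(B)$, the columns in which the ends of these edges differ, and, if $x\in B'$, the set $D_q$.

Then $N(B')\subseteq J(B')$, so starring $J(B')$ makes the rows of $B'$ identical. The intervals are nested and old stars are retained, so we obtain a chain satisfying (b).

An old block meets at most three intervals, and a path edge is used by at most one. The new value of $Y$ therefore satisfies
$$Y'\le3Y+4(F_q+Y)+|D_q|\le7Y+64\lambda_p.$$
We show by induction that $Y'\le128\lambda_p$ throughout the phase. The previous phase, if any, started at a value of $\lambda$ below $\lambda_p/16$, so $Y\le8\lambda_p$ and $Y'\le120\lambda_p$. This proves (c). Blocks have fewer than $2k$ rows, so (a) follows. $\square$

To bound $F_k$ we use a form of the forest argument of [1].

**LEMMA 4.2.** *Let $H$ be a graph containing the terminals of $W$. Place* tokens, *each with a value, at its vertices, with at least one in every light component. Suppose that whenever a token lies in a light component of a supergraph of $H$, that component can be connected to a terminal outside it by edges of total length at most the token's value. Then $F_k(W)$ is at most the length of $H$ plus the total value of the tokens.*

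**PROOF.** While there is a light component, spend one of its tokens to connect it to an outside terminal. If the result is light, that terminal's component was also light, and it supplies an unspent token. So every light component always has one. $\square$

**THEOREM 4.1.** *A chain with $|t_k|\le256k\cdot OPT_k$ for all $k\le n$ can be found in polynomial time.*

**PROOF.** Let $\delta_k(v)\le b_k(v)$ be the distance from $v$ to its $(k-1)$st nearest other row, with $\delta_1(v)=0$. Start with no edges and put a token of value $\delta_k(v)$ at each $v$. Lemma 4.2 constructs a $k$-network of length at most $\sum_v\delta_k(v)\le OPT_k$. These sums are nondecreasing in $k$. So the proof of Lemma 4.1 applies to these networks, with the sums in place of $F_k$ and with $D_k=\emptyset$. $\square$

### 4.2 Whole attributes and whole rows

Let $\alpha_k$ be the least number of columns whose suppression makes $V$ $k$-anonymous. Suppressing $\bigcup_{P\in\Pi_k}N(P)$ shows that $\alpha_k\le OPT_k/k$.

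**LEMMA 4.3.** *There are column sets $E_1\subseteq\dots\subseteq E_n$ such that suppressing $E_k$ makes $V$ $k$-anonymous and $|E_k|\le4\alpha_k$.*

**PROOF.** Let a phase starting at $p$ end at the last $q$ with $\alpha_q\le2\alpha_p$. At its start, add an optimal column set for level $q$. Suppressing extra columns preserves anonymity, and the total so far is at most $2\alpha_p(1+\frac12+\frac14+\cdots)$. $\square$

The next bound is a chain version of the $m$-approximation in [9].

**LEMMA 4.4.** *Every table has a chain of ratio $2m$ on all levels.*

**PROOF.** Sort the rows by increasing multiplicity, keeping equal rows adjacent. Let $f_k\le OPT_k$ count the rows of multiplicity below $k$. If $f_k=0$, star nothing. Otherwise $OPT_k\ge k$. Star all entries of the shortest prefix that has at least $\max(f_k,k)$ rows and leaves either no copies or at least $k$ copies of each row. These prefixes are nested and have at most $\max(f_k,2k)$ rows. $\square$

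### 4.3 The main construction

Theorem 4.1 pays for one edge per row. If rows are first made alike in bundles of size $R$, we need only about one edge per bundle, and the loss $k$ becomes $k/R$. However, a group that is one row short must now reach that row through its bundle. We will choose the bundles so that this detour costs a factor of at most $R$. The two losses balance at $k=R^2$.

When $n\le R^3$, the levels above $R^2$ can be served by Lemma 4.3, provided the lower levels have starred few distinct columns. We ensure this by confining those levels to *zones*.

**LEMMA 4.5.** *Let $R$ be a perfect square, $L$ an integer with $R^{3/2}\le L\le R^2$, and $\theta\ge0$. Suppose $V$ is partitioned into zones such that*

*(Z1) each zone has at least $L$ rows;*

*(Z2) $\sum_Zc(Z)\le M:=2R\theta$;*

*(Z3) every set $S$ that meets $j\ge2$ zones has $c(S)>(j-1)\theta$.*

*Then there is a chain $t_1,\dots,t_L$ of ratio $O(R)$ that stars the rows of each zone $Z$ only in $N(Z)$.*

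The proof occupies the rest of Section 4.3. We assume $\theta>0$, since otherwise no stars are needed. The bound $O(\sqrt K)$ uses a single zone with $\theta=c(V)$. In that case nothing below is dear, remote or critical, and $U_0=U_1=\emptyset$.

#### 4.3.1 Budgets

Put $\beta_k=R\cdot OPT_k/k$. By Lemma 4.1, this is the order of network length that we can afford at level $k$. **We work in each zone separately, but all totals are summed over all zones.**

A *piece* of level $k$ is a nonempty intersection of a zone with some $P\in\Pi_k$. It is *cheap* if $c(P)\le\theta$ and *dear* otherwise. By (Z3), a cheap piece is all of $P$, and a part $P$ with $c(P)>\theta$ has at most $2c(P)/\theta$ pieces. So (2) gives
$$M\cdot\#\{\text{dear pieces of level }k\}\le4\beta_k.\tag{3}$$
All words that we use in a zone $Z$ agree outside $N(Z)$. A token of value $M$ therefore meets the condition of Lemma 4.2 whenever there are at least $k$ terminals.

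Let $\mu(v)$ be the largest size of a set $S\ni v$ with $c(S)\le\theta$. If $\mu(v)<k$, then $v$ lies in a dear piece of level $k$, and we call its zone *critical* at level $k$. A critical zone stays critical at higher levels. By (3),
$$\sum_{Z\text{ critical at }k}c(Z)\le4\beta_k.\tag{4}$$
Call $v$ *remote* if $\mu(v)<R$. Such a row has $b_R(v)>\theta$, so there are at most $OPT_R/\theta$ remote rows.

To *run* a nonempty subtable of $Z$ means to apply Lemma 4.1 to it. We take any row as $x$, with $D_k=N(Z)$ if $Z$ is critical at $k$ and $D_k=\emptyset$ otherwise. By (4), runs cost $O(R\cdot OPT_k)$ at level $k$ whenever their values $F_k$ total $O(\beta_k)$.

Finally, put
$$A=\min\{\sqrt R\cdot OPT_R,\ OPT_{R^{3/2}}\}.$$
Let $\ell\in\{R,R^{3/2}\}$ be the level attaining the minimum, so $OPT_\ell\le A$. Let $\kappa$ be the largest level $k\le R$ with $OPT_k\le A/R$. Then
$$A\le R\cdot OPT_k\quad\text{and}\quad A/R\le\beta_k\qquad(\kappa<k\le L).\tag{5}$$
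For $k\le R$ this follows from the choice of $\kappa$. For $R\le k\le R^{3/2}$ it follows from $A\le\sqrt R\cdot OPT_k$. For $R^{3/2}\le k\le L$ it follows from $A\le OPT_k$.

#### 4.3.2 The low levels

Join two rows when their distance is at most $\theta$, and call the resulting components *islands*. Every set with $c\le\theta$ lies in an island, and every island lies in a zone. In a given zone, let $U_0$ be the union of the islands with fewer than $R$ rows, and let $U$ be the rest. All rows of $U_0$ are remote.

**Run $U_0$ for the levels $k\le\min(R,|U_0|)$.** To bound $F_k$, put a path through $Q\cap U_0$ for every piece $Q$ of level $k$. The paths have total length at most $OPT_k\le\beta_k$. Only dear pieces give light components, and we put a token of value $M$ on each of these. By (3), the total of $F_k(U_0)$ is at most $5\beta_k$.

**Run $U$ for the levels $k\le\kappa$.** Put a path through each cheap piece in $U$, and a token of value $\theta<b_k(v)$ on every other row $v$ of $U$. A light component contains no whole island, so an edge of length at most $\theta$ leads from it to an outside terminal. Thus the total of $F_k(U)$ is at most $OPT_k\le\beta_k$.

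From now on, *blocks* are those of the run of $U$ at level $\kappa$. Since $OPT_\kappa\le A/R$, Lemma 4.1(c), (4) and (5) give
$$\sum_B\big(|J(B)|+\operatorname{length}T(B)\big)=O(\beta_k)\qquad(\kappa<k\le L).\tag{6}$$

#### 4.3.3 Producing a cover

Give each subset $S$ of $U$ a type and a price $\pi(S)\ge c(S)$.

| type | condition | price | order within the type |
|---|---|---|---|
| 1 | $c(S)\le\theta$, at least $R$ rows | $c(S)$ | increasing $c$ |
| 2 | $c(S)\le\theta$, fewer than $R$ rows | $\theta$ | decreasing size |
| 3 | $c(S)>\theta$ | $c(S)$ | increasing $c$ |

Order the sets by type and then as shown, breaking ties arbitrarily. Prices are nondecreasing along this order. For a row $v$ that is not remote, let $\rho(v)$ be the least price of a type 1 set containing it. Build a family $\mathcal C$ as follows.

**Cover($U$):**

1. Take $Q\cap U$ for each piece $Q$ of level $\ell$ that meets $U$.
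2. For each non-remote $v$ with $R\rho(v)<b_\ell(v)$, add a set attaining $\rho(v)$.
3. For each set of type 2 or 3 present after Step 2, pick a row $y$ in it. Add a set of $\mu(y)$ rows that contains $y$ and has $c\le\theta$.
4. For each set of type 2 or 3 present after Step 3 that meets a block with a non-remote row, add a type 1 set containing one such row.

We bound the total price. A part $P\in\Pi_\ell$ with $c(P)\le\theta$ contributes at most $c(P)$ in Step 1. Any other part has $j\le2c(P)/\theta$ pieces, so by (Z2) it contributes at most
$$j\theta+\min\{j\,c(P),M\}\le2c(P)+\sqrt{j\,c(P)M}\le4\sqrt R\,c(P).$$
Step 1 therefore costs at most $4\sqrt R\cdot OPT_\ell/\ell$, which equals $4A/R$ for either value of $\ell$. Step 2 costs at most $OPT_\ell/R\le A/R$. Each of Steps 3 and 4 at most doubles the total. Hence
$$\sum_{S\in\mathcal C}\pi(S)\le20A/R.\tag{7}$$

#### 4.3.4 Converting the cover into clusters

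Each block *chooses* the first set of $\mathcal C$ that meets it. Let $r(v)$ be the price of the set chosen by the block of $v$. Steps 1 and 2 ensure that
$$r(v)\le b_\ell(v),\qquad\text{and}\qquad r(v)\le R\rho(v)\ \text{ if $v$ is not remote.}\tag{8}$$

Two sets of $\mathcal C$ are *adjacent* if some block meets both. If a set has an earlier adjacent set, its *parent* is the first such set. This defines a rooted forest. A *cluster* is the union of the blocks that choose sets in one tree. Every block meeting a root chooses that root, so a cluster contains its root.

Let $U_2$ be the union of the clusters whose root has type 1. Each of them has at least $R$ rows. Let $U_1=U\setminus U_2$.

**CLAIM.** *All rows of $U_1$ are remote. The root of each cluster $\Gamma\subseteq U_1$ contains a row $y$ with $\mu(y)\le|\Gamma|$.*

**PROOF.** Suppose a block with a non-remote row chooses $S$. Either $S$ has type 1, or by Step 4 its parent does. In both cases the root has type 1, which proves the first statement.

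Now let $S$ be a root of type 2 or 3. If it was added in Step 3, it contains a row with $\mu(y)=|S|$. Otherwise it comes from Step 1. Then it shares a row $y$ with a set $S'\in\mathcal C$ that has $c(S')\le\theta$ and $|S'|=\mu(y)$. Since $S'$ does not precede $S$, both have type 2 and $|S'|\le|S|$. $\square$

Define a suppressor $t$ on $U$ by starring $J(B)\cup N(S)$ in each block $B$, where $S$ is the set that $B$ chooses. It keeps the stars of level $\kappa$ and adds at most $\sum_vr(v)\le A$ more. By (5), $|t|=O(R\cdot OPT_k)$ for $k>\kappa$.

We continue from the tables $t(U_1)$ and $t(U_2)$, treating their stars as an ordinary new symbol. A chain on $t(U_i)$ yields a chain on $U_i$ that keeps the stars of $t$, at an extra cost of at most $|t|$.

For each $S\in\mathcal C$ fix a row $z_S\in S$, and let $z'_S$ be this row starred on $N(S)$. Form a graph $H$ on the original rows of the zone, the words $t(v)$, and the words $z'_S$, with the following edges.

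- Include all the graphs $T(B)$.
- If $S$ has parent $S'$, take a block $B$ meeting both. Join $z_S$ to a row of $S\cap B$, and $z_{S'}$ to a row of $S'\cap B$. This costs at most $2\pi(S)$.
- Join $z_S$ to $z'_S$, at cost $c(S)$.
- If $B$ chooses $S$, connect the identical words $t(v)$, $v\in B$, and join one of them to $z'_S$. Since $B$ meets $S$, this costs at most $|J(B)|$.

By (5), (6) and (7), $H$ has length $O(\beta_k)$ for $\kappa<k\le L$. It has two further properties.

**(H1)** The words $t(v)$ of any one cluster lie in one component.

**(H2)** For each $v\in U$, one more edge of length at most $r(v)$ connects $v$ to $t(v)$.

For (H2), join $z_S$ to a row of $S\cap B$, where $B$ is the block of $v$ and $S$ is its choice.

#### 4.3.5 The high levels

**Run $t(U_1)$, and use its levels $\kappa<k\le\min(R,|U_1|)$.** To bound $F_k$, start from $H$. For each cluster with fewer than $k$ rows, take the row $y$ of the Claim and connect $y$ to $t(y)$ by (H2). Here $r(y)$ is the price of the root, so (7) bounds the total cost. Since $\mu(y)<k$, the row $y$ lies in a dear piece of level $k$.

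Add a path through every dear piece of level $k$, at total length at most $OPT_k\le\beta_k$, and put a token of value $M$ on each path. By (H1), every light component now has a token. By (3), the total of $F_k(t(U_1))$ is $O(\beta_k)$.

**Run $t(U_2)$, and use its levels $\kappa<k\le\min(L,|U_2|)$.** For $k\le R$, the graph $H$ is already a $k$-network by (H1). For $k>R$, put a token at one original row of each piece of level $k$. In each cluster of $U_2$, take a row $v$ minimizing $r(v)+b_k(v)$. Connect $t(v)$ to $v$, and $v$ to the token of its piece. These clusters have at least $R$ rows each, so the added length is at most
$$\frac1R\sum_{v\in U_2}\big(r(v)+b_k(v)\big)\le\frac{A+OPT_k}{R}\le2\beta_k,$$
where we used (5) and $k\le R^2$. Every light component now has a token.

Give the token of a dear piece the value $M$, and the token of a cheap piece $Q$ the value $(R+1)c(Q)$. To see that the latter suffices, note that $Q$ has type 1. None of its rows is remote, so $Q\subseteq U_2$. Since $|Q|\ge k$, a light component containing the token misses $t(u)$ for some $u\in Q$. By (H2) and (8), it can reach $t(u)$ at cost at most
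$$c(Q)+r(u)\le c(Q)+R\rho(u)\le(R+1)c(Q).$$
By (2) and (3), the tokens have total value at most $6\beta_k$. So the total of $F_k(t(U_2))$ is $O(\beta_k)$.

#### 4.3.6 When a run ends

At levels beyond the range of its run, we *blank* each of $U_0,U_1,U_2$: all its rows are starred on exactly $N(Z)$. For $U_1$ and $U_2$ this applies only above $\kappa$. All earlier stars lie in $N(Z)$, so none is removed.

Suppose a nonempty $U_i$ is blanked at level $k$. We check that $Z$ is critical at $k$ and that the cost is affordable. There are two cases.

*Case 1: $i\in\{0,1\}$ and $k>R$.* The rows of $U_i$ are remote, so $Z$ is critical. Blanking all remote rows costs at most $M\cdot OPT_R/\theta\le2R\cdot OPT_k$.

*Case 2: $|U_i|<k$.* If $i=0$, some island has fewer than $k$ rows. If $i=1$, the Claim gives a row with $\mu(y)<k$. If $i=2$, then $k>R$, and by (Z1) the zone has a row outside $U_2$, which is remote. So $Z$ is critical in each case. The cost is at most $k\,c(Z)$, which by (4) totals $O(R\cdot OPT_k)$.

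It remains to check anonymity. A subtable that is still running is $k$-anonymous by itself. The blank rows of a zone are all identical. If some nonempty subtable has been blanked, the zone is critical. By Lemma 4.1(b), any subtable still running then has a blank row, and hence at least $k$ of them. If none is running, the whole zone is blank, and it has at least $L\ge k$ rows. This proves Lemma 4.5. $\square$

### 4.4 Summary

**THEOREM 4.2.** *Every table with $n$ rows and $m$ columns has, for every $K\le n$, a chain $t_1,\dots,t_K$ of ratio $O(\min\{\sqrt K,\,n^{1/3},\,m\})$.*

**PROOF.** Lemma 4.4 gives $O(m)$. By Theorem 4.1 we may assume that $K$, and hence $n$, exceeds any fixed constant.

For $O(\sqrt K)$, let $R$ be the least perfect square with $R^2\ge K$. Then $R=O(\sqrt K)$ and $R^{3/2}\le K$. Apply Lemma 4.5 with $L=K$, the single zone $V$, and $\theta=c(V)$.

For $O(n^{1/3})$, let $R$ be the least perfect square with $R^3\ge n$. Put $L=R^2\le n$ and $\theta=\frac1R\sum_{P\in\Pi_L}c(P)$. Start with the parts of $\Pi_L$ as zones; there are at most $R$ of them. While some set $S$ meets $j\ge2$ zones and has $c(S)\le(j-1)\theta$, merge those zones. By (1), the sum $\sum_Zc(Z)$ grows by at most $\theta$ for each zone lost, so it ends at most $2R\theta$. Thus (Z1)–(Z3) hold, and Lemma 4.5 supplies $t_1,\dots,t_L$.

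For $k>L$, let $t_k$ suppress the whole columns $E_k\cup\bigcup_ZN(Z)$, with $E_k$ from Lemma 4.3. This is $k$-anonymous and keeps all earlier stars. By (2),
$$|t_k|\le n\left(\frac{4\,OPT_k}{k}+\frac{2\,OPT_L}{L}\right)\le6R\cdot OPT_k.\qquad\square$$

## 5. CONCLUSIONS

Keeping the releases of a table consistent costs at most a factor 4 when attributes are suppressed. When entries are suppressed, the worst-case price is $\Theta(\sqrt K)$ in terms of the highest level and $\Theta(m)$ in terms of the number of columns. In terms of the number of rows, it lies between $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$. If the guarantee at level $k$ may depend only on $k$, the right order is $\Theta(k)$, and it is attained in polynomial time.

We leave two questions open. The first is to close the gap of $(\log n)^{1/3}$. The second concerns running time, since the construction behind Theorem 4.2 uses optimal single-level solutions. How well can an efficient algorithm approximate the best chain for a given table?

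## 6. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for *k*-anonymity. *Journal of Privacy Technology*, 2005.

[2] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. In *Proc. of ICML*, 1534–1553, 2025.

[3] A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

[4] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences* 70(4), 2005.

[5] A. Gionis and T. Tassa. *k*-Anonymization with minimal loss of information. In *Proc. of ESA*, 2007.

[6] M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. In *Proc. of PODS*, 2010.

[7] T. Iwuchukwu and J. F. Naughton. K-anonymization as spatial indexing: toward scalable and incremental anonymization. In *Proc. of VLDB*, 2007.

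[8] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality* 7(2), 23–52, 2016.

[9] H. Liang and H. Yuan. On the complexity of *t*-closeness anonymization and related problems. arXiv:1301.1751, 2013.

[10] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39(8), 2010.

[11] A. Meyerson and R. Williams. On the complexity of optimal *k*-anonymity. In *Proc. of PODS*, 2004.

[12] H. Park and K. Shim. Approximate algorithms for *k*-anonymity. In *Proc. of SIGMOD*, 2007.

[13] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. In *Proc. of VLDB*, 2009.
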